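# Context Effects as Interactions: Identification, Sample Complexity and Generalization across Menu Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The appeal of an item often depends on the items offered beside it. The standard model of this lets a utility depend on groups of up to $r$ other items. We determine what choices from menus of some sizes reveal about menus of other sizes. Treating a menu as a sequence of interacting tokens, we split the model into components that are each a polynomial in the menu size. This gives, at every order $r$, a necessary and sufficient condition for a set of sizes to identify the model, and a formula for the minimax risk at any test size. We then show that learning the choice probabilities of all menus of $n$ items to accuracy $\varepsilon$, from menus of at most $K\ge r+2$ items and under bounded odds, takes $\Theta(n^{2r+1}/(K^r\varepsilon^2))$ choices, up to an additive $O(n^{r+1}\log^2 n)$. The upper bound uses non-adaptive least squares. The lower bound holds against every adaptive learner.

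## 1 Introduction

Models of discrete choice are used in recommendation, marketing and transport planning. The multinomial logit gives each item one fixed utility, yet adding a third option can change the odds between two others (Huber et al., 1982). Batsell and Polking (1985) describe such effects by a hierarchy of interactions. Its pairwise level is the context-dependent utility model (CDM) of Seshadri et al. (2019).

Experiments usually show short menus, while predictions are often needed for long ones. Existing theory leaves three questions about this open.

(i) **Identification.** For the CDM, Seshadri et al. (2019) prove that one menu size never suffices, and that two do if one of them is neither $2$ nor $n$. At higher orders, the inversion formula of Batsell and Polking covers the sizes $2,\dots,r+2$. We know of no characterization.

(ii) **Rates.** The CDM risk bounds of Seshadri et al. (2019, 2020) pass through the smallest eigenvalue of a design matrix. Such bounds lose a polynomial factor when the menu size grows (Section 4.4).

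(iii) **All menus at once.** The cost of this guarantee has been studied for the multinomial logit (Chierichetti et al., 2026). To our knowledge it is unknown at every level of the hierarchy that has context effects.

Our starting point is an idea of Ustaomeroglu and Qu (2025). They write linear self-attention as a sum of interactions, so that each output is linear in the token counts. A rank condition on the counts, which they call *versatility*, then forces generalization to every length. They note that it fails for sequences of distinct tokens of one length. Menus have distinct items, and choices also hide any shift common to a menu. We find the form of versatility that survives both obstacles, and make it quantitative.

Our contributions are these:

- Section 3 decomposes the prediction error at all menu sizes simultaneously.
- Section 4 answers (i), (ii) and (iii) at every order. For the CDM, learning all menus takes $\Theta(n^3/(K\varepsilon^2))$ choices, up to the additive term above.
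- Section 5 shows that rank-one interactions are just as costly for non-adaptive learners.

**Related Works.**

**Context Effects.** The Halo model of Maragheh et al. (2018) is another form of the pairwise model. Ko and Li (2023) link a low-rank version of it to self-attention and study parameter estimation. Tomlinson and Benson (2021) and Zhang et al. (2026) treat context effects with item features. Chierichetti et al. (2024) find the menu size needed to approximate general random utility models.

**Tools.** We use harmonic polynomials on slices of the cube (Filmus, 2016; Filmus and Mossel, 2019). The scalar analogue of our identification theorem follows from Bernasconi and Egidi (1999). Polynomial extrapolation as a design problem goes back to Hoel and Levine (1964). Estimating logarithms by harmonic numbers is familiar from entropy estimation (Grassberger, 2003). Our main lower bound combines Assouad's method with classical estimates for multilinear forms (Bohnenblust and Hille, 1931; Kahane, 1985).

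## 2 Preliminaries

**Context-Dependent Choice.** Fix $r\ge1$ and $n\ge2r+2$. A menu is a set $S\subseteq[n]$ with $|S|\ge2$. A model of order $r$ is
$$u(x,S)=\sum_{T\subseteq S\setminus\{x\},\ |T|\le r}\theta_{x,T},\qquad P_u(x\mid S)=\frac{e^{u(x,S)}}{\sum_{y\in S}e^{u(y,S)}}\quad(x\in S).\tag{1}$$
The CDM is the case $r=1$, where the utilities are the outputs of linear self-attention on one-hot tokens. Larger $r$ corresponds to the HyperAttention of Ustaomeroglu and Qu.

**Losses.** We identify two utilities if their difference is constant on each menu. Call the resulting vector space $V$, and let $d=\dim V$. Let $\|u\|_S^2$ be the variance of $u(x,S)$ for uniform $x\in S$. Let $\|u\|_k^2$ be its average over menus of size $k$. Two models give the same choice probabilities at size $k$ exactly when $\|u-u'\|_k=0$.

**Bounded Odds.** Fix $B>0$. The class $\mathcal U_K$ consists of the models with $|u(x,S)-u(y,S)|\le B$ whenever $x,y\in S$ and $|S|\le K$. Thus $\mathcal U_n\subseteq\mathcal U_K$.

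**Learners.** A learner shows menus, possibly with repetition, and sees one independent choice each time. It is adaptive if its menus may depend on earlier choices.

We write $(t)_j=t(t-1)\cdots(t-j+1)$ and $\binom n{-1}=0$. Positive constants $c,C$ depend only on their subscripts and may change between occurrences.

## 3 Representing Context Effects across Menu Sizes

For $0\le j\le r$, define the dimensions
$$a_j=\binom n{j+1}-\binom nj,\qquad b_j=ja_j+\binom n{j-1},$$
and the weights
$$w_j(k)=(k-1)_j\,(n-k)_j,\qquad v_j(k)=\Big(1-\frac{j+1}k\Big)w_j(k).$$
Both weights are nonnegative on menu sizes. We have $v_j(k)>0$ exactly for $k\in[j+2,n-j]$, and $w_j(k)>0$ exactly for $k\in[j+1,n-j]$.

**Theorem 3.1 (Decomposition across Sizes).** There is a linear bijection between $V$ and the tuples $(\alpha_j,\beta_j)_{j=0}^r$ of polynomials $\alpha_j:\mathbb R\to\mathbb R^{a_j}$, $\beta_j:\mathbb R\to\mathbb R^{b_j}$ of degree at most $r-j$, such that for every $2\le k\le n$,
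$$\|u\|_k^2=\sum_{j=0}^r\Big(v_j(k)\,|\alpha_j(k)|^2+w_j(k)\,|\beta_j(k)|^2\Big).\tag{2}$$
In particular, $d=\sum_j(r+1-j)(a_j+b_j)=\Theta_r(n^{r+1})$.

The proof is in Appendix A. Components with large $j$ are numerous but have low degree in the menu size. Components with small $j$ have high degree but are few.

**Example 1 (The CDM).** Let $r=1$. The component $\alpha_0$ gives each item a base utility that changes linearly with the menu size. The constants $\alpha_1$ and $\beta_1$ hold the remaining symmetric and antisymmetric pair effects. The dimensions add up to $n(n-1)-1$, the count of Seshadri et al. (2019).

## 4 Training and Generalization

**Setup and Notation.** Let $\mathcal K\subseteq\{2,\dots,n\}$ be the set of training sizes. We ask **(1)** which sizes $\mathcal K$ determines, **(2)** how accurately a given size can be predicted, and **(3)** how many choices are needed to predict every menu.

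**Definition 4.1 (Size Versatility).** The set $\mathcal K$ is *versatile at level $j$* if
$$|\mathcal K\cap[j+2,\,n-j]|\ge r+1-j.$$
It is *versatile* if this holds for all $j=0,\dots,r$.

### 4.1 Identification

**Theorem 4.2 (Identification).** Let $m\notin\mathcal K$ be a menu size. The choice probabilities on all menus with sizes in $\mathcal K$ determine those at size $m$ if and only if $\mathcal K$ is versatile at every level $j\le\min(r,m-2,n-m)$. They determine the whole model if and only if $\mathcal K$ is versatile.

See Appendix B. At least $r+1$ sizes are always needed, but their positions matter too. For $r=2$, the set $\{2,3,4\}$ identifies the model, while $\{2,4,n\}$ and $\{2,3,n-1,n\}$ do not.

### 4.2 Generalization to a Given Size

A *profile* is a probability vector $\rho$ on sizes whose support is versatile. Let $\rho_{\min}$ be its least positive entry. A learner has *budget* $(N,\rho)$ if it collects at most $N\rho_k$ choices at each size $k$.

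**Definition 4.3 (Extrapolation Cost).** With maxima over nonzero real polynomials $q$ of degree at most $r-j$, set
$$R_\rho(m)=\sum_{j=0}^r\left(a_j\max_q\frac{v_j(m)q(m)^2}{\sum_k\rho_kv_j(k)q(k)^2}+b_j\max_q\frac{w_j(m)q(m)^2}{\sum_k\rho_kw_j(k)q(k)^2}\right).$$

Each maximum is computed by inverting a matrix of order at most $r+1$.

**Theorem 4.4 (Minimax Risk).** Let $\rho$ be a profile supported on sizes at most $K$.

(a) Suppose $N\ge2$ and $N\rho_{\min}\ge C_B\,d\log^2N$. There is a non-adaptive learner with budget $(N,\rho)$ such that, for every $u\in\mathcal U_K$ and every menu $S$,
$$\mathbb E\|\hat u-u\|_S^2\le C_B\,R_\rho(|S|)/N.$$
With probability at least $0.9$, it also satisfies
$$\|\hat u-u\|_S^2\le C_B\,\frac{R_\rho(|S|)}N\log\frac{en}{|S|}\quad\text{for all menus }S.\tag{3}$$

(b) Let $N_0=40\,d\max_kR_\rho(k)/B^2$. Every learner with budget $(N,\rho)$, adaptive or not, has, for every $m$,
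$$\sup_{u\in\mathcal U_n}\mathbb E\|\hat u-u\|_m^2\ge\frac{R_\rho(m)}{e^BN+N_0}.$$

Appendix C gives the proof. For large $N$ the minimax risk is therefore $R_\rho(m)/N$, up to a factor that does not depend on $n$, $r$, $m$ or $\rho$.

**Corollary 4.5 (Best Profile).** Let $n\ge4r+2$ and $r+2\le K\le n$. Some uniform profile on $r+1$ sizes, all at most $K$, has
$$R_\rho(m)\le C_r\,n^{r+1}(m/K)^r\quad\text{for all }m.$$
For $r+2\le m\le n/2$, every profile on sizes at most $K$ has $R_\rho(m)\ge c_r\,n^{r+1}(m/K)^r$.

### 4.3 Generalization to All Menus

A learner is *$\varepsilon$-accurate* on a class if, for every $u$ in the class, with probability at least $2/3$ its predictions are within total variation $\varepsilon$ of $P_u(\cdot\mid S)$ for all menus $S$ simultaneously. Let $N^*$ be the least number of choices with which a learner that shows menus of size at most $K$ can be $\varepsilon$-accurate on $\mathcal U_n$. Adaptive learners are allowed.

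**Theorem 4.6 (Sample Complexity).** Let $n\ge4r+2$, $r+2\le K\le n$ and $0<\varepsilon\le c_{r,B}$. Then
$$c_{r,B}\,\frac{n^{2r+1}}{K^r\varepsilon^2}\ \le\ N^*\ \le\ C_{r,B}\Big(\frac{n^{2r+1}}{K^r\varepsilon^2}+n^{r+1}\log^2n\Big).$$
The upper bound is attained by a non-adaptive learner.

The proof is in Appendix D. The two sides agree up to constants whenever $K\le n/\log^2n$ or $\varepsilon\le1/\log n$. For $K\le r+1$ the model is not identified, by Theorem 4.2.

### 4.4 Discussion

A smallest-eigenvalue argument multiplies the training error $d/N$ by the worst ratio of test error to training error. Taking $\alpha_0(k)\propto k^r$ in (2) shows that this ratio is at least $\frac12(m/K)^{2r}$. Such an argument thus gives no better than $n^{r+1}(m/K)^{2r}/N$, which exceeds the optimum by a factor $(m/K)^r$. For a CDM trained on pairs and triples and tested at size $n/2$, this is $n^4/N$ against $n^3/N$.

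The formula also shows how the spacing of sizes matters. Take $r=1$, a uniform profile on sizes $k<k'\le n/2$, and $m\le n/2$. Definition 4.3 gives
$$R_\rho(m)\asymp\frac{n^2m}{k'}+n\,\frac{(m-k)^2+(m-k')^2}{(k'-k)^2}.$$
For $m\ge k'$, two adjacent sizes are therefore as good as two distant ones as long as $mk'\le n$.

## 5 Extension to Rank-One Models

Attention-based choice models save parameters by making the interactions low rank. Call (1) *rank one* if $\theta_{x,T}=p_x\prod_{y\in T}q_y$ for $|T|=r$, and all other coefficients vanish. Such a model has only $2n$ parameters.

**Theorem 5.1 (Rank One Is No Cheaper).** Let $n\ge C_r$ and $\varepsilon\le c_{r,B}$. A non-adaptive learner that shows menus of size at most $K$, and is $\varepsilon$-accurate on the rank-one models in $\mathcal U_n$, needs at least $c_{r,B}\,n^{2r+1}/(K^r\varepsilon^2)$ choices. For $r=1$ this also holds for adaptive learners.

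See Appendix E.

## 6 Conclusion

For menus, the rank condition behind length generalization splits into interpolation problems in one variable. They decide which sizes identify a context model, and their conditioning gives the optimal risk. Two limits remain. The bounds in Theorem 4.6 can differ by a factor $\log^2n$ when both $K>n/\log^2n$ and $\varepsilon>1/\log n$. Also, our learner repeats its menus, so the upper bounds concern designed experiments.

## A Proof of Theorem 3.1: Decomposition across Sizes

Consider multilinear polynomials in $\nu$ variables, with the monomials $z_T$ orthonormal. Let $\mathcal P_j$ be those homogeneous of degree $j$. Put $\partial=\sum_i\partial_i$. Its adjoint is $Uz_T=\sum_{i\notin T}z_{T\cup\{i\}}$. The harmonic polynomials of degree $j$ are $H_j=\mathcal P_j\cap\ker\partial$. The next lemma is standard.

**Lemma A.1.**

(a) On $\mathcal P_j$ we have $\partial U-U\partial=\nu-2j$. For $f\in\mathcal P_j$, at a Boolean point with $s$ ones, $Uf=(s-j)f$.

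(b) For $2j\le\nu$, $\dim H_j=\binom\nu j-\binom\nu{j-1}$. On the cube, a polynomial of degree at most $r\le\nu/2$ is a sum of terms $s^th$ with $h\in H_j$ and $j+t\le r$.

(c) Let $f\in H_i$ and $g\in H_j$ with $i\le j\le\nu/2$. At a uniform Boolean point with $s$ ones,
$$\mathbb E[fg]=\mathbf 1\{i=j\}\,\frac{(s)_j(\nu-s)_j}{(\nu)_{2j}}\,\langle f,g\rangle.$$

*Proof.* Part (a) is checked on monomials. It gives $|Uf|^2=|\partial f|^2+(\nu-2j+2)|f|^2$ on $\mathcal P_{j-1}$. So for $2j\le\nu$, the map $U$ is injective there and $\mathcal P_j=H_j\oplus U\mathcal P_{j-1}$. Iterating proves (b).

In (c), both sides vanish if $s<j$. Otherwise the coefficient of $z_T$, $|T|=s$, in $U^{s-j}g/(s-j)!$ is $g(\mathbf 1_T)$, and likewise for $f$. Hence
$$\sum_{|T|=s}f(\mathbf 1_T)g(\mathbf 1_T)=\frac{\langle f,\partial^{s-i}U^{s-j}g\rangle}{(s-i)!\,(s-j)!}.$$
By (a), $\partial U^tg=t(\nu-2j-t+1)U^{t-1}g$. The sum is thus zero for $i<j$, and $\binom{\nu-2j}{s-j}\langle f,g\rangle$ for $i=j$. Divide by $\binom\nu s$. ∎

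*Proof of Theorem 3.1.* From now on $H_j$ refers to all $n$ variables. Let $\mathcal G_j$ be the space of families $g=(g_x)_{x\in[n]}$ in which $g_x\in H_j$ does not involve $z_x$. Give it the norm $|g|^2=\sum_x|g_x|^2$, and let
$$\mathcal F_j=\Big\{g\in\mathcal G_j:\sum_xg_x=0\Big\}.$$
A family defines the utility $g_x(\mathbf 1_S)$. On a menu containing $x$, the size is $k=1+\sum_{y\ne x}z_y$. By Lemma A.1(b) with $\nu=n-1$, the utilities (1) are exactly the sums of terms $k^tg$ with $g\in\mathcal G_j$ and $j+t\le r$.

**Step 1: Removing common shifts.** Let $f\in H_j$. Write $f=f^x+z_x\partial_xf$, where $f^x$ is free of $z_x$. From $\partial f=0$ we get $\partial\partial_xf=0$ and $\partial f^x=-\partial_xf$. Let $U_x$ be the operator $U$ for the variables other than $z_x$, and set
$$\tilde f_x=f^x+\frac{U_x\partial_xf}{n+1-2j}.$$
Lemma A.1(a) shows that $\tilde f\in\mathcal G_j$. Also $\sum_xf^x=(n-j)f$, and $\sum_xU_x\partial_xf=U\partial f-jf=-jf$. So $\sum_x\tilde f_x=\big(n-j-\frac j{n+1-2j}\big)f$, and the factor is positive.

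Thus each $g\in\mathcal G_j$ is an element of $\mathcal F_j$ plus some $\tilde f$, and $\dim\mathcal F_j=\dim\mathcal G_j-\dim H_j=a_j+b_j$. On a menu of size $k$ containing $x$,
$$\tilde f_x=f+\Big(\frac{k-j}{n+1-2j}-1\Big)\partial_xf.$$
The first term is constant on the menu. The second vanishes if $j=0$. Otherwise it is a linear polynomial in $k$ times $\nabla f\in\mathcal F_{j-1}$. Hence every element of $V$ has the form $u=\sum_jg^{(j)}(k)$, where $g^{(j)}$ is an $\mathcal F_j$-valued polynomial of degree at most $r-j$.

**Step 2: Splitting $\mathcal F_j$.** For $g\in\mathcal F_j$ let $\mu(g)=\sum_xz_xg_x$. Since $\partial\mu(g)=\sum_xg_x=0$, we have $\mu(g)\in H_{j+1}$. The map $\mu$ is adjoint to $\nabla:H_{j+1}\to\mathcal F_j$, and $\mu(\nabla h)=(j+1)h$. So $\mathcal F_j$ is the orthogonal sum of $\nabla H_{j+1}$ and $\ker\mu$, of dimensions $a_j$ and $b_j$. Write $g^{(j)}=\alpha_j+\beta_j$ accordingly. Then $|\mu(g^{(j)})|^2=(j+1)|\alpha_j|^2$.

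**Step 3: The variance.** Draw $S$ uniformly of size $k$ and $x$ uniformly in $S$. Lemma A.1(c), applied given $x$ with $\nu=n-1$, yields
$$\mathbb E\,u(x,S)^2=\sum_j\frac{w_j(k)}{(n)_{2j+1}}\big(|\alpha_j(k)|^2+|\beta_j(k)|^2\big).$$
The mean of $u$ over $S$ is $k^{-1}\sum_j\mu(g^{(j)}(k))(\mathbf 1_S)$. By Lemma A.1(c) with $\nu=n$, its second moment is
$$\sum_j\frac{w_j(k)}{(n)_{2j+1}}\cdot\frac{(j+1)(n-k-j)}{k(n-2j-1)}\,|\alpha_j(k)|^2.$$
Subtract, using
$$1-\frac{(j+1)(n-k-j)}{k(n-2j-1)}=\frac{n-j}{n-2j-1}\Big(1-\frac{j+1}k\Big).$$
Rescaling each component by a positive factor independent of $k$ gives (2).

Finally, suppose a tuple represents $0\in V$. By (2), $\alpha_j$ and $\beta_j$ vanish at the $n-2j-1\ge r+1-j$ integers of $[j+2,n-j]$, so they are zero. The correspondence is therefore bijective. ∎

## B Proof of Theorem 4.2: Identification

Let $u$ be the difference of two models that agree at the sizes in $\mathcal K$, and assume the stated condition. By (2), $\alpha_j$ vanishes on $\mathcal K\cap[j+2,n-j]$, and $\beta_j$ vanishes on $\mathcal K\cap[j+1,n-j]$.

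If $v_j(m)>0$, versatility at level $j$ gives $\alpha_j$ more zeros than its degree, so $\alpha_j=0$. If $j\ge1$ and $w_j(m)>0$, versatility at level $j-1$ gives $r+2-j$ sizes in $[j+1,n-j+1]$. At least $r+1-j$ of them lie in $[j+1,n-j]$, so $\beta_j=0$. Since $b_0=0$, we conclude that $\|u\|_m=0$.

Conversely, suppose versatility fails at a level $j$ with $v_j(m)>0$. Let $\alpha_j(t)$ be a nonzero vector times $\prod_{k\in\mathcal K\cap[j+2,n-j]}(t-k)$, and let all other components vanish. Adding this utility to any model changes its probabilities at size $m$ and at no size in $\mathcal K$.

For the last claim, note that if level $j$ fails, then $[j+2,n-j]$ contains some $m\notin\mathcal K$. ∎

## C Proof of Theorem 4.4: Minimax Risk

By Theorem 4.2, $\|u\|_\rho^2=\sum_k\rho_k\|u\|_k^2$ defines a Euclidean norm on $V$. Adjoints refer to this norm. Let $E_S:V\to\mathbb R^S$ return the centered utilities on $S$, so that $|E_Su|^2=|S|\,\|u\|_S^2$. We abbreviate $R_\rho$ to $R$.

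**Lemma C.1.** The quadratic form $\|\cdot\|_m^2$ has trace $R(m)$. Moreover $\|E_S\|_{\rm op}^2\le2R(|S|)$, and $R(k)\le d/\rho_{\min}$ whenever $\rho_k>0$.

*Proof.* By (2), an orthonormal basis of $V$ is obtained by taking, in each scalar component, polynomials $q_l$ orthonormal for the weight $\rho_kv_j(k)$ or $\rho_kw_j(k)$. By Cauchy–Schwarz, $\sum_lq_l(m)^2$ is the largest value of $q(m)^2$ over unit vectors $q$ in their span. This gives the trace. It follows that $\sum_k\rho_kR(k)=d$, which gives the last claim.

Relabeling items is an isometry of $V$. So the matrix $E_SE_S^*$ commutes with all permutations of $S$. It also annihilates constants, so it equals $\lambda(I-\mathbf 1\mathbf 1^\top/m)$, where $\lambda$ depends only on $m=|S|$. Taking traces and averaging over $S$ gives $\lambda(m-1)=mR(m)$. ∎

**Lemma C.2.** Let $s\ge4e^B$, and let $X$ be Poisson with mean $\lambda\in[se^{-B},se^B]$. Let $\bar X$ be $X$ clipped to $[\ell_-,\ell_+]$, where $\ell_-=\lfloor se^{-B}/2\rfloor$ and $\ell_+=\lceil2se^B\rceil$. Put $\psi(t)=\sum_{i=1}^t1/i$ and $Y=\psi(\bar X)$. Then, with $\gamma$ Euler's constant,
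$$|\mathbb EY-\log\lambda-\gamma|\le C_B\,s\,e^{-c_Bs},$$
and $Y-\mathbb EY$ is sub-Gaussian with variance proxy $C_B/s$.

*Proof.* From $\psi(X)=\int_0^1\frac{1-t^X}{1-t}\,dt$ we get
$$\mathbb E\psi(X)=\int_0^\lambda\frac{1-e^{-t}}t\,dt=\gamma+\log\lambda+\int_\lambda^\infty\frac{e^{-t}}t\,dt.$$
The last integral is at most $e^{-\lambda}$. The Poisson tail bound is $\Pr(|X-\lambda|\ge t)\le2e^{-t^2/(2(\lambda+t))}$, so clipping occurs with probability at most $2e^{-\lambda/12}$. Clipping changes $\psi$ by at most $X+\ell_-$, and Cauchy–Schwarz gives the bias bound.

Interpolate $\psi$ linearly. Then $|Y-\psi(\lambda)|\le\min(|X-\lambda|,\ell_+)/\ell_-$. Hence $\Pr(|Y-\psi(\lambda)|\ge t)\le2e^{-\ell_-^2t^2/(4\ell_+)}$ for all $t>0$. Centering changes the variance proxy by at most a constant factor. ∎

*Proof of Theorem 4.4(a).* Set $s=C_1\log N$, with $C_1$ large in terms of $B$. The constant in the hypothesis on $N$ is taken large in terms of $C_1$.

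**Step 1: The menus.** For each training size $k$, draw $M_k=\lfloor N\rho_k/(2sk)\rfloor$ independent uniform menus. Since $k\le n\le d$, we have $M_k\ge N\rho_k/(4sk)$. Stack their maps $E_S$ into a single map $E$, and let $G=E^*E$. Then $\mathbb EG\succeq\frac N{4s}I$, and each menu contributes a summand of norm at most $2d/\rho_{\min}$.

The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\Lambda$, whose mean is $\succeq\mu I$. It says that the sum is $\succeq\mu I/2$ except with probability $de^{-\mu/(8\Lambda)}$. Thus $G\succeq\frac N{8s}I$ with probability at least $1/2$. Redraw until this holds, and fix the menus. No choices have been observed yet.

**Step 2: The estimator.** Show each selected menu of size $k$ an independent Poisson$(sk)$ number of times. If any of these numbers exceeds its cap $2sk$, collect nothing and output $0$. The budget is then respected. This exceptional event has probability at most $Ne^{-s/3}\le1/(100N)$. On it, the loss at a menu of size $m$ is at most $R(m)\|u\|_\rho^2\le B^2R(m)$. So it suffices to analyze the procedure without caps.

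The numbers of times the items are chosen are independent Poisson variables, with means $skP_u(x\mid S)\in[se^{-B},se^B]$. Applying Lemma C.2 to each gives a vector
$$Y=Eu+(\text{a constant on each menu})+\xi+\eta.$$
The entries of $\xi$ are independent, centered and sub-Gaussian with proxy $C_B/s$. The deterministic vector $\eta$ has at most $N/(2s)$ entries, each at most $1/N$ in absolute value.

Take the least-squares estimate $\hat u=G^{-1}E^*Y$. Since $E^*$ annihilates the constants, $\hat u-u=G^{-1}E^*(\xi+\eta)$.

**Step 3: The error.** For a test menu $S$ of size $m$, put $T_S=E_SG^{-1}E^*$. By Lemma C.1,
$$T_ST_S^*=E_SG^{-1}E_S^*\preceq\frac{16sR(m)}N\,I.$$
Hence $|T_S\eta|^2\le8R(m)/N^2$, and $T_S\xi$ is sub-Gaussian in every unit direction with proxy $\sigma^2=C_BR(m)/N$. In particular $\mathbb E|T_S\xi|^2\le m\sigma^2$, which proves the bound in expectation.

A $\frac12$-net of the unit sphere with at most $5^m$ points gives $\Pr(|T_S\xi|^2>8\sigma^2t)\le5^me^{-t}$. Take $t=m\log(50en/m)$ and sum over the at most $(en/m)^m$ menus of each size. The total failure probability is at most $\sum_{m\ge2}10^{-m}<0.02$. This proves (3). ∎

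*Proof of Theorem 4.4(b).* Orthogonal projection lets us assume that $\hat u\in V$. Use orthonormal coordinates on $V$, and let $a^2=B^2/(4d\max_kR(k))$. Give the coordinates independent priors with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. By Lemma C.1, every $u$ in the support satisfies
$$|u(x,S)-u(y,S)|^2\le2|E_Su|^2\le B^2,$$
so $u\in\mathcal U_n$. The prior has Fisher information $(\pi^2/a^2)I\preceq N_0I$.

Let $J$ be this matrix plus the prior mean of the Fisher information of the experiment. The matrix van Trees inequality (Van Trees, 1968) says that the Bayes error matrix of any estimator is $\succeq J^{-1}$. So the Bayes risk is at least $\operatorname{tr}(\Sigma_mJ^{-1})$, where $\Sigma_m$ is the matrix of $\|\cdot\|_m^2$.

The scores of successive choices are martingale differences. The information of the experiment in a direction $v\in V$ is therefore
$$\mathbb E\sum_t\operatorname{Var}_{x\sim P_u(\cdot\mid S_t)}v(x,S_t)\le e^B\,\mathbb E\sum_t\|v\|_{S_t}^2.$$
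Let $\bar J$ be the average of the conjugates of $J$ under all relabelings of the items. This averaging replaces $\|v\|_{S_t}^2$ by $\|v\|_{|S_t|}^2$, so the budget gives $\bar J\preceq(e^BN+N_0)I$. The matrix $\Sigma_m$ is invariant under relabeling, and matrix inversion is operator convex. Hence
$$\operatorname{tr}(\Sigma_mJ^{-1})\ge\operatorname{tr}(\Sigma_m\bar J^{-1})\ge\frac{R(m)}{e^BN+N_0}.\qquad∎$$

*Proof of Corollary 4.5.* Put $K'=\min(K,\lfloor n/2\rfloor)$ and $\delta=\lfloor(K'-1)/(r+1)\rfloor$, so that $\delta\ge\max(1,c_rK)$. Let $\rho$ be uniform on the sizes $k_i=1+(i+1)\delta$, $0\le i\le r$.

For $i\ge j$ we have $j+2\le k_i\le n/2$. So the support is versatile, and $w_j(k_i)\ge v_j(k_i)\ge c_r(Kn)^j$. Also $v_j(m)\le w_j(m)\le(mn)^j$ and $a_j+b_j\le n^{j+1}$. For $\deg q\le r-j$, Lagrange interpolation at $k_j,\dots,k_r$ gives
$$|q(m)|\le C_r(1+m/K)^{r-j}\max_{i\ge j}|q(k_i)|.$$
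Since $(1+m/K)^2\le4nm/K$, we obtain
$$R(m)\le C_r\,n\sum_j(nm/K)^j(1+m/K)^{2(r-j)}\le C_r\,n\,(nm/K)^r.$$

For the lower bound, keep only the first term with $j=r$ in Definition 4.3. It is at least $a_rv_r(m)/(Kn)^r$. In the stated range, $a_r\ge c_rn^{r+1}$ and $v_r(m)\ge c_r(mn)^r$. ∎

## D Proof of Theorem 4.6: Sample Complexity

**Upper Bound.** Use the profile of Corollary 4.5. The hypothesis of Theorem 4.4(a) holds for $N\ge C_{r,B}\,n^{r+1}\log^2n$. Since $t^r\log(e/t)\le1$ on $(0,1]$, inequality (3) gives
$$\max_S\|\hat u-u\|_S^2\le C_{r,B}\,\frac{n^{2r+1}}{K^rN}.$$

To predict on $S$, clip the entries of $E_S\hat u$ to $[-B,B]$ and apply the softmax. The entries of $E_Su$ lie in this interval. So the error vector $\Delta$ after clipping satisfies $|\Delta|^2\le|S|\,\|\hat u-u\|_S^2$.

Along the segment between the true and the clipped vector, the softmax $p$ has entries at most $e^{2B}/|S|$. Its derivative has $\ell_1$ norm
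$$\mathbb E_p|\Delta-\mathbb E_p\Delta|\le(\mathbb E_p\Delta^2)^{1/2}\le e^B\|\hat u-u\|_S.$$
The total variation error is thus at most $\varepsilon$ for the stated $N$.

**Lower Bound.** Take disjoint sets of items $A,D,Z_1,\dots,Z_r$, each of size $L=\lfloor n/(r+2)\rfloor$. For signs $\omega$ indexed by $Z_1\times\dots\times Z_r$, define
$$f_\omega(z)=\tau\sum_i\omega_i\,z_{i_1}\cdots z_{i_r},\qquad u_\omega(x,S)=\mathbf 1\{x\in A\}\,f_\omega(\mathbf 1_S).$$
Here $\tau=C_0\,\varepsilon L^{-(r+1)/2}$, and $C_0$ depends only on $r$ and $B$. Call $\omega$ *good* if $|f_\omega|\le B$ on the Boolean cube. In that case $u_\omega\in\mathcal U_n$.

**Step 1: Separation.** Let good $\omega,\omega'$ differ in at least $L^r/10$ entries. Write
$$f_\omega-f_{\omega'}=\sum_{y\in Z_1}z_y\Delta_y,$$
where $\Delta_y$ has $n_y\le L^{r-1}$ nonzero coefficients, all equal to $\pm2\tau$.

Evaluate $\Delta_y$ at uniform signs. Bonami's inequality (O'Donnell, 2014) gives $\mathbb E\Delta_y^4\le9^{r-1}(\mathbb E\Delta_y^2)^2$. By Hölder's inequality,
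$$\mathbb E|\Delta_y|\ge3^{1-r}\cdot2\tau\sqrt{n_y}\ge3^{1-r}\cdot2\tau\,n_yL^{-(r-1)/2}.$$
Sum over $y$, and choose $z_y$ to be the sign of $\Delta_y$. At some sign vector we then have $f_\omega-f_{\omega'}\ge c_r\tau L^{(r+1)/2}$.

In each block, a sign vector is a difference of two Boolean vectors. Expanding the $r$-linear form into $2^r$ terms gives a set $W\subseteq\bigcup_iZ_i$ with
$$|f_\omega(\mathbf 1_W)-f_{\omega'}(\mathbf 1_W)|\ge c_rC_0\varepsilon.$$
On the menu $A\cup D\cup W$, the choice lies in $A$ with probability $e^f/(e^f+t)$, where $t=1+|W|/L\in[1,r+1]$. For $|f|\le B$ its derivative in $f$ is at least $c_{r,B}$. Fix $C_0$ so that the two models differ by more than $2\varepsilon$ in total variation on this menu.

**Step 2: Most signs are good.** Let $\omega$ be uniform. By Hoeffding's inequality and a union bound, it fails to be good with probability at most
$$2^{rL+1}\exp\!\big(-B^2L/(2C_0^2\varepsilon^2)\big).$$
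This is at most $0.01$ when $\varepsilon\le c_{r,B}$.

**Step 3: Information.** Run an $\varepsilon$-accurate learner on $u_\omega$, stopping it after $N$ choices. Let $\hat\omega$ be any good sign pattern whose model is within $\varepsilon$ of the predictions on all menus, and let it be arbitrary if there is none. By Steps 1 and 2, with probability at least $0.66$ fewer than a tenth of its entries are wrong. The expected fraction of wrong entries is thus at most $0.41$.

Flipping $\omega_i$ affects only menus that contain $i_1,\dots,i_r$. There it shifts the utilities in $A$ by $2\tau$. By Hoeffding's lemma, the resulting KL divergence for one choice is at most $\tau^2/2$, whether or not $\omega$ is good. A menu of size at most $K$ is affected by at most $K^r$ entries.

By the chain rule, which allows adaptive menus, the KL divergences between the transcript laws under $\omega$ and under its $L^r$ single flips therefore average at most
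$$\kappa=\frac{NK^r\tau^2}{2L^r}.$$
Any test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. By Pinsker's and Jensen's inequalities, the expected fraction of wrong entries is at least $(1-\sqrt{\kappa/2})/2$. Hence $\kappa\ge0.06$, and
$$N\ge\frac{0.12\,L^{2r+1}}{C_0^2K^r\varepsilon^2}\ge c_{r,B}\,\frac{n^{2r+1}}{K^r\varepsilon^2}.\qquad∎$$

## E Proof of Theorem 5.1: Rank-One Models

For $r=1$, the models of Appendix D are already rank one. For general $r$, take disjoint sets $A,D,Z$ of size $L=\lfloor n/3\rfloor$. For $\sigma\in\{\pm1\}^Z$, let
$$f_\sigma(S)=\eta\binom Lr^{-1}\sum_{T\subseteq S\cap Z,\ |T|=r}\ \prod_{y\in T}\sigma_y,\qquad u_\sigma(x,S)=\mathbf 1\{x\in A\}f_\sigma(S),$$
where $\eta=C_0\varepsilon\le B$. These are rank-one models in $\mathcal U_n$.

**Step 1: Separation.** Suppose $|\langle\sigma,\sigma'\rangle|\le L/2$, and put $t=\lfloor L/8\rfloor$. There are $t$ items that share one pair of equal signs $(\sigma_y,\sigma'_y)$, and $t$ items that share one pair of opposite signs. Let $W$ be their union.

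One of $\sigma,\sigma'$ is constant on $W$, so its sum over $T\subseteq W$ has absolute value $\binom{2t}r$. The other is balanced on $W$. Its sum is the coefficient of $\zeta^r$ in $(1-\zeta^2)^t$, which is at most $t^{r/2}$ in absolute value. For $n\ge C_r$ we get $|f_\sigma(W)-f_{\sigma'}(W)|\ge c_r\eta$. As in Appendix D, a large $C_0$ makes the two models differ by more than $2\varepsilon$ on $A\cup D\cup W$.

**Step 2: Information.** Let $\sigma$ be uniform. By Step 1, an $\varepsilon$-accurate learner yields $\hat\sigma$ with $|\langle\hat\sigma,\sigma\rangle|>L/2$ with probability at least $2/3$. For a guess independent of $\sigma$, this event has probability at most $2e^{-L/8}$. By data processing, the mutual information between $\sigma$ and the transcript satisfies
$$I\ge\tfrac23\big(L/8-\log2\big)-\log2\ge cn.$$

For a fixed menu of size at most $K$, orthogonality of the monomials gives $\mathbb E_\sigma f_\sigma(S)^2\le\eta^2K^r\binom Lr^{-2}$. By Hoeffding's lemma, the KL divergence of $P_{u_\sigma}(\cdot\mid S)$ from the uniform law is at most $f_\sigma(S)^2/8$. A non-adaptive learner's menus are independent of $\sigma$, so $I\le N\eta^2K^r\binom Lr^{-2}$. Comparing the two bounds on $I$ proves the theorem. ∎
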